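# A Bijective Count of the Pure Covers in Dual Phosphorylation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monostationarity of the dual phosphorylation network can be certified by splitting a polynomial with hexagonal Newton polytope into nonnegative circuit polynomials. Cai, Himmelmann and Ostermann showed by a case analysis that this hexagon has exactly 16 pure covers, and derived sufficient conditions for monostationarity from four of them. We replace the case analysis by a bijection. Two covers consist of segments, and each yields seven more by an exchange of three segments for two triangles. We also prove the four conditions directly from the mass-action equations, with a $2\times2$ linear system in place of the Jacobian determinant and the degree theory used previously.

## Acknowledgements

Both theorems in this article are due to Cai, Himmelmann and Ostermann [1], whose notation we keep. Our contribution concerns their proofs.

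## 1 Introduction

A chemical reaction network (CRN) with mass-action kinetics defines a system of polynomial differential equations. If the system has several positive steady states with the same conserved quantities, the network can act as a switch. If the positive steady state is always unique, the network is *monostationary*. Which alternative holds depends on the reaction rate constants.

For the *dual phosphorylation* network, Conradi and Mincheva [2] settled this question on a large part of the parameter space. Building on a degree argument of Conradi et al. [3], Feliu et al. [4] reduced the remaining part to the nonnegativity of a bivariate polynomial. They certified nonnegativity with *sums of nonnegative circuit polynomials* (SONC), a method due to Iliman and de Wolff [5]; see also Reznick [6] and Pantea et al. [7].

Such a certificate depends on how the positive terms are grouped. A grouping that uses each term once is a *pure cover*. The main theorem of Cai et al. [1, Thm. 3.1] says that there are exactly 16 of them. Its proof, the only one we know of, sorts the exponents into rows and singles out two exceptional triangles. It then constructs the other triangles vertex by vertex and determines the possible partners of each.

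In this article, we sort the exponents by lines through the center of the hexagon. The two triangles of a cover then correspond to three segments, and the count $16=2\cdot(1+7)$ follows without a search for triangles or exceptional cases. From [1] we retain the opening observations that a cover has zero or two triangles and that two covers have none. Splitting six points into two alternating triangles around a center is classical. It is the simplest instance of a construction of Birch [8], and Hell [9] studied the number of such partitions for points in general position.

The second theorem of Cai et al. [1, Thm. 3.2] turns four covers into conditions for monostationarity. Its nonnegativity part is the arithmetic-geometric mean inequality, which we apply to the same covers. The passage from nonnegativity to monostationarity is imported there from [4, Props. 2.2 and 2.11]. It rests on a $9\times9$ Jacobian determinant, later reduced to size three in [10], and on the Brouwer degree. We replace this passage by a direct monotonicity argument. Reducing the steady state equations to one unknown is an idea found in Wang and Sontag [11], and Feliu and Wiuf [12] study a total amount as a function of one concentration. Here we use the concentration of the singly phosphorylated substrate, for which the hexagonal polynomial turns out to be a derivative, up to a positive factor.

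Section 2 fixes the notation. Section 3.1 classifies the pure covers and uses only the coordinates of the exponents. Sections 3.2 and 3.3 establish the conditions for monostationarity. None of the proofs relies on a result from the cited works.

## 2 Preliminaries

### 2.1 The Reaction Network

The dual phosphorylation network is

$$S_0+E\underset{\kappa_2}{\overset{\kappa_1}{\rightleftharpoons}}ES_0\xrightarrow{\kappa_3}S_1+E\underset{\kappa_8}{\overset{\kappa_7}{\rightleftharpoons}}ES_1\xrightarrow{\kappa_9}S_2+E,$$

$$S_2+F\underset{\kappa_{11}}{\overset{\kappa_{10}}{\rightleftharpoons}}FS_2\xrightarrow{\kappa_{12}}S_1+F\underset{\kappa_5}{\overset{\kappa_4}{\rightleftharpoons}}FS_1\xrightarrow{\kappa_6}S_0+F,$$

with all $\kappa_i>0$. Let $x_1,\dots,x_9$ be the concentrations of $E,F,S_0,S_1,S_2,ES_0,FS_1,ES_1,FS_2$, and put

$$K_1=\frac{\kappa_2+\kappa_3}{\kappa_1},\quad K_2=\frac{\kappa_5+\kappa_6}{\kappa_4},\quad K_3=\frac{\kappa_8+\kappa_9}{\kappa_7},\quad K_4=\frac{\kappa_{11}+\kappa_{12}}{\kappa_{10}}.$$

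The mass-action system is equivalent to the six equations

$$
\begin{aligned}
\dot x_6&=\kappa_1(x_1x_3-K_1x_6), & \dot x_7&=\kappa_4(x_2x_4-K_2x_7), & \dot x_3+\dot x_6&=\kappa_6x_7-\kappa_3x_6,\\
\dot x_8&=\kappa_7(x_1x_4-K_3x_8), & \dot x_9&=\kappa_{10}(x_2x_5-K_4x_9), & \dot x_5+\dot x_9&=\kappa_9x_8-\kappa_{12}x_9,
\end{aligned}\tag{1}
$$

together with the conservation of the total amounts

$$E_{tot}=x_1+x_6+x_8,\qquad F_{tot}=x_2+x_7+x_9,\qquad S_{tot}=x_3+\dots+x_9.$$

A *steady state* is a common zero of the right-hand sides of (1). The CRN is *monostationary* if every choice of positive total amounts has exactly one positive steady state.

### 2.2 The Polynomial on the Hexagon

For $\eta=(K_1,K_2,K_3,K_4,\kappa_3,\kappa_6,\kappa_9,\kappa_{12})$, define

$$a(\eta)=\kappa_3\kappa_{12}-\kappa_6\kappa_9,\qquad b(\eta)=(K_2+K_3)\kappa_3\kappa_{12}-(K_1+K_4)\kappa_6\kappa_9.$$

As in [1], we assume $a(\eta)>0$ and $b(\eta)<0$ throughout. We abbreviate

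$$\rho=\frac{\kappa_6\kappa_9}{\kappa_3\kappa_{12}},\qquad \delta=1-\rho=\frac{a(\eta)}{\kappa_3\kappa_{12}}>0.$$

The first two columns of Table 1 define the polynomial $p_{\eta,H}(x_1,x_3)$ of [1, Eq. (8)]. Its Newton polytope is a hexagon. Only the exponent $m$ has a negative coefficient, and we write $V$ for the set of the other ten exponents. Nonnegativity always refers to positive values of the variables.

The substitution $s=\kappa_3x_1/\kappa_6$, $z=K_2sx_3/K_1$ is a bijection of $\mathbb R^2_{>0}$. It gives, term by term,

$$p_{\eta,H}(x_1,x_3)=K_1K_2K_3\kappa_3^2\kappa_6\kappa_{12}^2\;x_1^2x_3\;h(s,z),\tag{2}$$

where $h$ is the sum of the terms $t_\gamma$ in the third column. In particular, $p_{\eta,H}$ is nonnegative if and only if $h$ is.

**Table 1.** The terms of $p_{\eta,H}$ and of $h$.

| Exponent $\gamma$ | Coefficient in $p_{\eta,H}$ | Term $t_\gamma$ of $h$ |
|---|---|---|
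| $\alpha_1=(0,0)$ | $K_1^3K_3^2\kappa_6^3\kappa_{12}^2$ | $K_1K_3/(sz)$ |
| $\beta_1=(1,0)$ | $K_1^2K_2K_3^2\kappa_3\kappa_6^2\kappa_{12}^2$ | $K_2K_3/z$ |
| $\alpha_2=(2,0)$ | $K_1^2K_2K_3K_4\kappa_3\kappa_6^2\kappa_9\kappa_{12}$ | $\rho K_2K_4s/z$ |
| $\alpha_6=(0,1)$ | $K_1^2K_3^2\kappa_6^3\kappa_{12}^2$ | $K_1K_3/(K_2s^2)$ |
| $\iota_1=(1,1)$ | $2K_1^2K_2K_3\kappa_3\kappa_6^2\kappa_{12}^2$ | $2K_1/s$ |
| $m=(2,1)$ | $K_1K_2K_3\kappa_3\kappa_6\kappa_{12}\,b(\eta)$ | $K_2+K_3-\rho(K_1+K_4)$ |
| $\iota_2=(3,1)$ | $2K_1K_2K_3K_4\kappa_3^2\kappa_6\kappa_9\kappa_{12}$ | $2\rho K_4s$ |
| $\alpha_3=(4,1)$ | $K_1K_2^2K_4\kappa_3^2\kappa_6\kappa_9^2$ | $\rho^2K_2K_4s^2/K_3$ |
| $\alpha_5=(2,2)$ | $K_1K_2K_3\kappa_3\kappa_6\kappa_{12}\,a(\eta)$ | $\delta K_1z/(K_2s)$ |
| $\beta_2=(3,2)$ | $K_2^2K_3\kappa_3^2\kappa_{12}\,a(\eta)$ | $\delta z$ |
| $\alpha_4=(4,2)$ | $K_2^2K_4\kappa_3^2\kappa_9\,a(\eta)$ | $\delta\rho K_4sz/K_3$ |

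### 2.3 Pure Covers and Circuit Numbers

A *block* is a subset of $V$ that is the vertex set of a simplex with $m$ in its relative interior. The terms indexed by a block, together with a share of the term at $m$, form a *circuit polynomial*. A *pure cover* is a partition of $V$ into blocks.

A block has two or three points, and we reserve the words *segment* and *triangle* for these two kinds of blocks. A segment is a pair of points on opposite rays from $m$. A triangle has at most one vertex on each line through $m$, since otherwise $m$ would lie on the line spanned by an edge.

Let $\lambda_\gamma>0$ be the barycentric coordinates of $m$ in a block $B$. The weighted arithmetic-geometric mean inequality gives

$$\sum_{\gamma\in B}t_\gamma\;\ge\;\prod_{\gamma\in B}\Big(\frac{t_\gamma}{\lambda_\gamma}\Big)^{\lambda_\gamma}=:\theta_B.\tag{3}$$

The variables cancel in the product because $\sum\lambda_\gamma(\gamma-m)=0$. Up to the constant factor in (2), $\theta_B$ is the *circuit number* of [5].

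## 3 Results

### 3.1 Counting the Pure Covers on the Hexagon

Put $D_1=\{\alpha_1,\alpha_4\}$, $D_2=\{\beta_1,\beta_2\}$ and $D_3=\{\alpha_2,\alpha_5\}$.

**Theorem 3.1** ([1, Thm. 3.1]). *The Newton polytope of $p_{\eta,H}$ has exactly 16 pure covers, namely those in Table 2.*

**Table 2.** The pure covers, where $\{l,l'\}=\{\alpha_6,\iota_1\}$ and $\{r,r'\}=\{\iota_2,\alpha_3\}$. They are drawn as $\mathcal{CC}(1),\dots,\mathcal{CC}(16)$ in [1, Fig. 5].

| Segments exchanged | Triangles | Segments kept | Covers |
|---|---|---|---|
| none | none | $D_1,\ D_2,\ D_3,\ \{l,r\},\ \{l',r'\}$ | 2 |
| $D_1,\ D_2,\ D_3$ | $\{\alpha_1,\beta_2,\alpha_2\},\ \{\alpha_4,\beta_1,\alpha_5\}$ | $\{l,r\},\ \{l',r'\}$ | 2 |
| $D_2,\ D_3,\ \{l,r\}$ | $\{\beta_1,\alpha_5,r\},\ \{\beta_2,\alpha_2,l\}$ | $D_1,\ \{l',r'\}$ | 4 |
| $D_1,\ D_3,\ \{l,r\}$ | $\{\alpha_1,\alpha_5,r\},\ \{\alpha_4,\alpha_2,l\}$ | $D_2,\ \{l',r'\}$ | 4 |
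| $D_1,\ D_2,\ \{l,r\}$ | $\{\alpha_1,\beta_2,r\},\ \{\alpha_4,\beta_1,l\}$ | $D_3,\ \{l',r'\}$ | 4 |

*Proof.* With $m$ as the origin, $V=\{\pm(2,1),\pm(1,1),\pm(0,1),\pm(1,0),\pm(2,0)\}$. So every line through the origin is *balanced*: its two rays carry equally many points. There are two covers without triangles, one for each way of matching the horizontal points.

Three segments on distinct lines can be exchanged for two triangles on the same six points in exactly one way. Indeed, scale direction vectors of the lines so that $d_1+d_2+d_3=0$. Up to a factor, the only linear relation among $c_1d_1,c_2d_2,c_3d_3$ has the coefficients $1/c_i$. These points therefore form a triangle exactly when the $c_i$ are all positive or all negative.

Conversely, a cover with triangles has exactly two, because $|V|=10$. Deleting its segments keeps every line balanced and leaves at most two points on each. The six remaining points thus form three segments on distinct lines, in a unique way. Hence the cover arises from a unique cover without triangles by a unique exchange.

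Each cover without triangles has $\binom53=10$ triples of segments. All of them can be exchanged except the three that contain both horizontal segments. The number of pure covers is therefore $2\cdot(1+7)=16$, and Table 2 records the exchanges. $\square$

### 3.2 From Nonnegativity to Monostationarity

We now fix the total amounts of both enzymes and follow the curve of steady states. Along it, the bound substrate always increases, and $h$ gives the sign of the derivative of the free substrate.

**Lemma 3.2** (cf. [4, Prop. 2.11]). *If $p_{\eta,H}$ is nonnegative, then the CRN is monostationary.*

*Proof.* Put $f=x_2$, $g=\kappa_3x_1/\kappa_6$ and $z=x_4$, and abbreviate $s=g/f$, $u=z/K_2$, $v=z/K_3$. By (1), the positive steady states are parametrized by $f,g,z>0$ through

$$x_7=uf,\quad x_6=\frac{\kappa_6}{\kappa_3}uf,\quad x_8=\frac{\kappa_6}{\kappa_3}vg,\quad x_9=\rho vg,\quad x_3=\frac{K_1u}{s},\quad x_5=\rho K_4vs.$$

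Fix $E_{tot},F_{tot}>0$ and let $G=\kappa_3E_{tot}/\kappa_6$. For given $z$, the conservation laws of the enzymes are linear in $f$ and $g$:

$$(1+u)f+\rho vg=F_{tot},\qquad uf+(1+v)g=G.\tag{4}$$

The determinant is $\Delta=1+u+v+\delta uv>0$, and the solution is

$$\Delta f=F_{tot}+(F_{tot}-\rho G)v,\qquad \Delta g=G+(G-F_{tot})u.$$

Both right-hand sides are affine in $z$ and positive at $z=0$. So the positive steady states with these enzyme totals are parametrized by $z$ in an interval $(0,z^*)$, where $z^*\le\infty$. Their total substrate is

$$S(z)=W+(E_{tot}-x_1)+(F_{tot}-x_2),\qquad\text{where}\quad W=x_4+x_3+x_5=z+\frac{K_1u}{s}+\rho K_4vs.$$

We show that $S$ increases strictly from $0$ to $\infty$.

Let a prime denote $z\,\frac{d}{dz}$, so that $u'=u$ and $v'=v$. Differentiating (4) gives the same linear system for $f',g'$, with right-hand sides $-(uf+\rho vg)$ and $-(uf+vg)$. Hence

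$$\Delta f'=-u(1+\delta v)f-\rho vg<0,\qquad \Delta g'=-uf-v(1+\delta u)g<0.$$

Thus $x_1$ and $x_2$ decrease strictly. Moreover,

$$\Delta\frac{s'}{s}=\Delta\Big(\frac{g'}g-\frac{f'}f\Big)=u-v-\frac us+\rho vs.$$

Inserting this into $W'=z+x_3(1-s'/s)+x_5(1+s'/s)$ yields

$$
\begin{aligned}
\frac{\Delta W'}{uv}={}&\frac{K_2K_3}{z}\big(1+u+v+\delta uv\big)+\frac{K_1K_3}{sz}\Big(1+2v+\delta uv+\frac us-\rho vs\Big)\\
&+\frac{\rho K_2K_4s}{z}\Big(1+2u+\delta uv-\frac us+\rho vs\Big).
\end{aligned}
$$

Read term by term against Table 1, the right-hand side is

$$(t_{\beta_1}+K_3+K_2+t_{\beta_2})+(t_{\alpha_1}+t_{\iota_1}+t_{\alpha_5}+t_{\alpha_6}-\rho K_1)+(t_{\alpha_2}+t_{\iota_2}+t_{\alpha_4}-\rho K_4+t_{\alpha_3})=h(s,z).$$

Since $h\ge0$, the function $W$ is nondecreasing, and so $S$ is strictly increasing.

As $z\to0$, we have $(f,g)\to(F_{tot},G)$, so $x_3,\dots,x_9$ and $S$ tend to $0$. As $z\to z^*$, we have $S\ge W\to\infty$. This is clear if $z^*=\infty$. Otherwise one of $f,g$ vanishes at $z^*$, but not both by (4), so $s$ tends to $0$ or $\infty$. Therefore $S$ attains each value $S_{tot}>0$ exactly once. $\square$

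### 3.3 The Four Conditions for Monostationarity

The conditions of [1] come from the cover

$$\mathcal{CC}(15)=\big\{D_1,\ D_2,\ D_3,\ \{\alpha_6,\iota_2\},\ \{\alpha_3,\iota_1\}\big\}$$

and three of its exchanges. Exchanging $D_1$ and $D_3$ together with $D_2$, $\{\alpha_6,\iota_2\}$ or $\{\alpha_3,\iota_1\}$ gives $\mathcal{CC}(4)$, $\mathcal{CC}(10)$ or $\mathcal{CC}(12)$, respectively.

Table 3 lists the blocks of these covers. Each value follows by inserting Table 1 into (3). For example,

$$\theta_3=3\big(t_{\alpha_6}(t_{\iota_2}/2)^2\big)^{1/3}=3\Big(\frac{K_1K_3}{K_2s^2}\cdot\rho^2K_4^2s^2\Big)^{1/3}.$$

**Table 3.** Blocks and their circuit numbers.

| Block $B$ | Barycentric coordinates | $\theta_B$ |
|---|---|---|
| $D_1$ or $D_3$ | $\frac12,\frac12$ | $\theta_1=2(\delta\rho K_1K_4)^{1/2}$ |
| $D_2$ | $\frac12,\frac12$ | $\theta_2=2(\delta K_2K_3)^{1/2}$ |
| $\{\alpha_6,\iota_2\}$ | $\frac13,\frac23$ | $\theta_3=3(\rho^2K_1K_3K_4^2/K_2)^{1/3}$ |
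| $\{\alpha_3,\iota_1\}$ | $\frac13,\frac23$ | $\theta_4=3(\rho^2K_1^2K_2K_4/K_3)^{1/3}$ |
| $\{\alpha_1,\alpha_2,\beta_2\}$ or $\{\alpha_4,\alpha_5,\beta_1\}$ | $\frac14,\frac14,\frac12$ | $\theta_5=2(2\delta)^{1/2}(\rho K_1K_2K_3K_4)^{1/4}$ |
| $\{\alpha_1,\alpha_5,\iota_2\}$ | $\frac14,\frac14,\frac12$ | $\theta_6=4(\delta\rho^2K_1^2K_3K_4^2/K_2)^{1/4}$ |
| $\{\alpha_2,\alpha_4,\alpha_6\}$ | $\frac13,\frac13,\frac13$ | $\theta_7=3(\delta\rho^2K_1K_4^2)^{1/3}$ |
| $\{\alpha_2,\alpha_4,\iota_1\}$ | $\frac14,\frac14,\frac12$ | $\theta_8=4(\delta\rho^2K_1^2K_2K_4^2/K_3)^{1/4}$ |
| $\{\alpha_1,\alpha_5,\alpha_3\}$ | $\frac13,\frac13,\frac13$ | $\theta_9=3(\delta\rho^2K_1^2K_4)^{1/3}$ |

Once $\rho$ and $\delta$ are written out, the inequalities below are exactly those of [1].

**Theorem 3.3** ([1, Thm. 3.2]). *Let $a(\eta)>0$ and $b(\eta)<0$. Each of the following inequalities implies that $p_{\eta,H}$ is nonnegative and that the CRN is monostationary:*

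$$
\begin{aligned}
-b(\eta)&\le\kappa_3\kappa_{12}\,(2\theta_1+\theta_2+\theta_3+\theta_4), &&\qquad\mathcal{CC}(15)\\
-b(\eta)&\le\kappa_3\kappa_{12}\,(2\theta_5+\theta_3+\theta_4), &&\qquad\mathcal{CC}(4)\\
-b(\eta)&\le\kappa_3\kappa_{12}\,(\theta_6+\theta_7+\theta_2+\theta_4), &&\qquad\mathcal{CC}(10)\\
-b(\eta)&\le\kappa_3\kappa_{12}\,(\theta_8+\theta_9+\theta_2+\theta_3). &&\qquad\mathcal{CC}(12)
\end{aligned}
$$

*Proof.* We have $t_m=b(\eta)/(\kappa_3\kappa_{12})$. Summing (3) over the blocks of the indicated cover gives $h\ge t_m+\sum_B\theta_B\ge0$. The claims follow from (2) and Lemma 3.2. $\square$

## 4 Conclusion

The classification of pure covers uses only that there are ten points and that every line through $m$ is balanced. For any such planar configuration, with $n_i$ points on each ray of the $i$-th line, the same bijection gives

$$\Big(\prod_i n_i!\Big)\Big(1+\sum_{i<j<k}n_in_jn_k\Big)$$

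pure covers. The hexagon of dual phosphorylation is the case $(n_1,n_2,n_3,n_4)=(1,1,1,2)$.

The link between these covers and monostationarity is also elementary: up to a positive factor, $p_{\eta,H}$ is the derivative of the free substrate with respect to the concentration of $S_1$ at fixed enzyme totals. It would be interesting to know whether a similar choice of parameter simplifies the analysis of the $n$-site networks in [10].
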